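# How Close Is Too Close?

Claude

*Autonomous unpublished manuscript*

## Optimal Troubleshooting with Postponed System Test and Separated Efficiencies

**Abstract.** Troubleshooting with a single fault and independent actions becomes NP-hard when a costly system test may be postponed. We ask how much of this difficulty is caused by actions whose probability-to-cost ratios are nearly equal. If any two ratios differ by a factor of at least $1+\delta$, we find an optimal sequence in $2^{O(1/\sqrt\delta)}n^{O(1)}$ operations, whatever the probabilities, the action costs and the test cost are otherwise. Under the Exponential Time Hypothesis, the exponent cannot be improved to $o(1/\sqrt\delta)$. The method also applies to an arbitrary model whose costs are perturbed independently by a relative amount drawn uniformly from $[0,\eta]$. With high probability, the perturbed model is solved exactly in $2^{O(\sqrt{n/\eta})}$ operations.

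## Introduction

Suppose that a machine has stopped, and that restarting it to see whether a repair has worked is expensive. You will then want to try several repairs between restarts. You must choose both the order of the repairs and the moments at which to test.

Ottosen and Jensen (2010) introduced this troubleshooting scenario. In their experiments the heuristics did best when the *initial efficiencies* of the actions, that is, the ratios of probability to cost, were far apart. This suggests a question which does not seem to have been asked: *how far apart must the initial efficiencies be before the problem can be solved exactly and quickly?*

When the test is free, sorting by efficiency is optimal (Kadane and Simon, 1977). With a costly test the problem is NP-hard (Lín, 2011). When the repair probabilities sum to one, it is single-machine serial batching with total weighted completion time. That problem is NP-hard in general but easy for a prescribed order (Albers and Brucker, 1993; see also Lín, 2015). Ottosen and Jensen solve the models in which a more probable action never costs more. For general models, the best exact bound we know of is $2^{O(n)}$, by dynamic programming over subsets in the manner of Held and Karp (1962). Approximation algorithms exist for the related batch testing of series systems (Segev and Shaposhnik, 2022; Harris et al., 2025). We know of no earlier bound on the running time in terms of separation.

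The idea that an optimum differs from a ratio-sorted solution mainly near a critical ratio comes from the *core* of a knapsack problem (Balas and Zemel, 1980; Goldberg and Marchetti-Spaccamela, 1984). Here every test needs its own core, and the critical ratio depends on how probable the action is.

A model consists of:

1. A set $\mathcal A$ of $n$ actions.
2. For each action $\alpha$, a cost $c_\alpha>0$ and a repair probability $p_\alpha>0$, with $\sum_\alpha p_\alpha\le1$.
3. A cost $D>0$ of the system test.

We keep the assumptions of Ottosen and Jensen. There is one fault, different actions address disjoint sets of faults, repeating an action is useless, and no new faults arise. We write $P(X)$ and $C(X)$ for the total probability and cost of a set $X$. The inverse initial efficiency $r_\alpha=c_\alpha/p_\alpha$ is called the *ratio* of $\alpha$.

A *troubleshooting sequence* $s=\langle A_1,\dots,A_\ell\rangle$ is an ordered partition of $\mathcal A$ into *compound actions*, each followed by a test. Put

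$$P_h=P(A_h),\qquad C_h=C(A_h),\qquad Q_h=1-\sum_{a\le h}P_a,\qquad T_h=\sum_{a\le h}(C_a+D).$$

**Definition 1.** The *expected cost of repair* is $\mathrm{ECR}(s)=\sum_{h=1}^{\ell}(C_h+D)Q_{h-1}$, and $s$ is *optimal* if it minimizes this quantity. The sets $A_1\cup\dots\cup A_i$ with $1\le i<\ell$ are the *stages* of $s$.

**Definition 2.** Let $0<\delta\le1/2$ and let $B\ge1$ be an integer. A model is *$(\delta,B)$-separated* if, for all $x>0$ and $\varepsilon\ge0$, at most $\varepsilon/\delta+B$ actions have their ratio in $[x,(1+\varepsilon)x]$.

For $B=1$ this says exactly that any two ratios differ by a factor of at least $1+\delta$. We then call the model *$\delta$-separated*. A larger $B$ permits small clusters and ties.

We use one known property of optimal sequences.

**Theorem 1** (Jensen et al., 2001; Ottosen and Jensen, 2010, Corollary 1). *In an optimal sequence, $(C_h+D)/P_h$ is nondecreasing in $h$.*

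No amount of separation makes it safe simply to sort by ratio.

**Example 1.** Let $\gamma>1$, $x=1/(2\gamma+2)$ and $D=\gamma x$, and consider the following model.

| | $p_\alpha$ | $c_\alpha$ | $r_\alpha$ |
|---|---|---|---|
| $\alpha_1$ | $x$ | $x$ | $1$ |
| $\alpha_2$ | $1-x$ | $\gamma(1-x)$ | $\gamma$ |

The sequences $\langle\alpha_1,\alpha_2\rangle$ and $\langle\{\alpha_1,\alpha_2\}\rangle$ have the same ECR. The sequence $\langle\alpha_2,\alpha_1\rangle$ is cheaper by $x/2$.

Our plan is to list a small family of sets containing every stage of every optimal sequence. A shortest path computation then gives the algorithm (Theorem 2), and Theorem 3 gives the matching lower bound.

## Two Thresholds

Throughout this section and the next, $s$ is optimal. We compare $s$ with modified sequences. If a modification empties a compound action, we still charge for its test. This is legitimate, since deleting that test can only lower the ECR.

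For $a<b$ define

$$U_{ab}=T_b-T_a,\qquad V_{ab}=Q_{a-1}-Q_{b-1}=P_a+\dots+P_{b-1}.$$

Part (b) below is the swap formula of Ottosen and Jensen (2010, Lemma 3), applied to sets.

**Lemma 1.**

(a) *For $1\le h<\ell$ we have $P_hC_{h+1}\ge DQ_h$.*

(b) *Let $a<b$, $X\subseteq A_a$ and $Y\subseteq A_b$. With $\Delta p=P(X)-P(Y)$ and $\Delta c=C(X)-C(Y)$,*
$$\Delta c\,(V_{ab}-\Delta p)\le\Delta p\,U_{ab}.$$

(c) *For $a<b$, $\alpha\in A_a$ and $\beta\in A_b$,*
$$r_\alpha(V_{ab}-p_\alpha)\le U_{ab}\le r_\beta(V_{ab}+p_\beta).$$

*Proof.* Merging $A_h$ and $A_{h+1}$ changes the ECR by $P_hC_{h+1}-DQ_h$. Exchanging $X$ and $Y$ changes it by
$$-\Delta c\,Q_{a-1}+\Delta p\,U_{ab}+\Delta c\,(Q_{b-1}+\Delta p).$$
Both changes are nonnegative, which gives (a) and (b). For (c), take $(X,Y)=(\{\alpha\},\emptyset)$ and $(X,Y)=(\emptyset,\{\beta\})$. □

Now fix a stage $S=A_1\cup\dots\cup A_i$ and define the positive numbers

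$$\kappa=\frac{C_{i+1}+D}{P_{i+1}},\qquad G=DQ_i,\qquad \tau=\sqrt{G/\kappa}.$$

An action is *large* if $p_\alpha\ge\tau$, and *small* otherwise.

**Definition 3.** An action $\alpha$ is *misplaced* for a threshold $x>0$ if $\alpha\in S$ and $r_\alpha>x$, or if $\alpha\notin S$ and $r_\alpha\le x$. Its *margin* is $\mu=1-\min(r_\alpha/x,\ x/r_\alpha)$.

The large actions are controlled by the threshold $\kappa$. For $\alpha\in A_h$, put $V_\alpha=P_h+\dots+P_i$ if $h\le i$, and $V_\alpha=P_{i+1}+\dots+P_h$ if $h>i$.

**Lemma 2.** *If $\alpha$ is misplaced for $\kappa$ with margin $\mu$, then $|r_\alpha-\kappa|\,p_\alpha V_\alpha\le G$. In particular, $\mu\,p_\alpha V_\alpha\le\tau^2$.*

*Proof.* Move $\alpha\in A_h$ into a new compound action of its own, placed between $A_i$ and $A_{i+1}$.

If $h\le i$, the ECR changes by
$$G-c_\alpha V_\alpha+p_\alpha(T_i-T_h+c_\alpha+D).$$
By Theorem 1, the last parenthesis is at most $T_i-T_{h-1}\le\kappa V_\alpha$.

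If $h>i$, the ECR changes by
$$G+c_\alpha(Q_i-Q_{h-1}+p_\alpha)-p_\alpha(T_h-T_i).$$
The first parenthesis is at most $V_\alpha$, and by Theorem 1 the second is at least $\kappa V_\alpha$.

In both cases the change is nonnegative and at most $G-|r_\alpha-\kappa|p_\alpha V_\alpha$. Finally, $|r_\alpha-\kappa|\ge\mu\kappa$. □

The small actions need a threshold of their own.

**Lemma 3.** *There is a $\theta>0$ such that every action $\alpha$ misplaced for $\theta$ with margin $\mu$ satisfies:*

(a) *$p_\alpha\ge\mu P_i$ if $\alpha\in A_i$;*

(b) *$c_\alpha\ge\mu C_{i+1}$ if $\alpha\in A_{i+1}$;*

(c) *$p_\alpha\ge2\mu\tau$ otherwise.*

*Proof.* Let $F_x(h)=T_h+xQ_{h-1}$. The function
$$x\mapsto\min_{h\le i}F_x(h)-\min_{h>i}F_x(h)$$
is continuous, negative at $0$, and positive for large $x$. Let $\theta$ be a zero. Then $F_\theta$ attains its minimum both at some $u\le i$ and at some $v>i$.

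Suppose $\alpha\in A_h$ with $h\le i$. From $F_\theta(v)\le F_\theta(h)$ we get $U_{hv}\le\theta V_{hv}$. Lemma 1(c) gives $r_\alpha(V_{hv}-p_\alpha)\le\theta V_{hv}$, and so
$$p_\alpha\ge\mu V_{hv}\ge\mu(P_h+\dots+P_i).\tag{1}$$
This proves (a).

Suppose $\alpha\in A_h$ with $h>i$. Now $\theta V_{uh}\le U_{uh}\le r_\alpha V_{uh}+c_\alpha$. Eliminating $V_{uh}$ gives $c_\alpha\ge\mu U_{uh}\ge\mu C_h$, which proves (b). Eliminating $U_{uh}$ gives
$$p_\alpha\ge(\theta/r_\alpha-1)V_{uh}\ge\mu(P_i+\dots+P_{h-1}).\tag{2}$$

For every $a\le i$, Theorem 1 and Lemma 1(a) yield $\kappa P_aP_{a+1}\ge P_aC_{a+1}\ge G$. Hence $P_a+P_{a+1}\ge2\tau$. Using this with $a=i-1$ in (1) and with $a=i$ in (2) proves (c). □

## Actions of Similar Probability

The two thresholds will suffice for large actions and for extremely small ones. The remaining actions fall into about $\log(1/\delta)$ classes of similar probability. To avoid a logarithmic loss in the exponent, we show that the classes are sorted more accurately as their probabilities decrease. This requires exchanging whole groups of actions.

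**Lemma 4.** *Let $\sigma,\rho>0$ and $0\le\varepsilon\le3$. Let $X\subseteq S$ and $Y\subseteq\mathcal A\setminus S$ each contain $k\ge1$ actions, all with probabilities in $(\sigma,2\sigma]$. Suppose the ratios in $X$ are at least $(1+\varepsilon)\rho$ and those in $Y$ are at most $\rho$. Then:*

(a) *$k\varepsilon\le10$.*

(b) *If $m\ge1$ is an integer with $32m^5\sigma^2<\tau^2$ and $k>32m^5$, then $k\varepsilon\le20/m$.*

*Proof.* Let $A_a$ be the first compound action meeting $X$, and $A_b$ the last one meeting $Y$. Write $U=U_{ab}$ and $V=V_{ab}$. Lemma 1(c) gives
$$(1+\varepsilon)\rho(V-2\sigma)\le U\le\rho(V+2\sigma).$$
Thus $\varepsilon V\le2\sigma(2+\varepsilon)\le10\sigma$. Since $V\ge P(X)>k\sigma$, part (a) follows.

For (b), assume that $k\varepsilon>20/m$. Then
$$V<mk\sigma/2\qquad\text{and}\qquad U\le\rho mk\sigma.\tag{3}$$
List $X$ and $Y$ in the order of execution, breaking ties arbitrarily. Let $X_1$ and $Y_1$ consist of their first $\lceil k/2\rceil$ elements. At least $k/2$ elements of $X$ are executed together with or after any given element of $X_1$, and likewise for $Y$ and $Y_1$.

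*Case 1: some $A_f$ contains $m$ elements of $X_1$, and some $A_g$ contains $2m$ elements of $Y_1$.*

Let $X'$ consist of these $m$ elements, so that $m\sigma<P(X')\le2m\sigma$. Choose a minimal $Y'\subseteq Y_1\cap A_g$ with $P(Y')\ge P(X')$. For the exchange of $X'$ and $Y'$ we have
$$-2\sigma<\Delta p\le0,\qquad \Delta c\ge\rho\bigl(\Delta p+\varepsilon P(X')\bigr).$$
Moreover $V_{fg}>k\sigma/2$, and $U_{fg}\ge\rho(V_{fg}-2\sigma)$ by Lemma 1(c). As $\Delta p\le0$, Lemma 1(b) implies
$$\bigl(\Delta p+\varepsilon P(X')\bigr)(V_{fg}-\Delta p)\le\Delta p\,(V_{fg}-2\sigma).$$
Rearranging gives
$$\varepsilon P(X')(V_{fg}-\Delta p)\le\Delta p(\Delta p-2\sigma)\le8\sigma^2.$$
Hence $k\varepsilon\le16/m$, a contradiction.

*Case 2: otherwise.*

Then $X_1$ or $Y_1$ meets at least $k/(4m)$ compound actions. If $X_1$ does, let $H=\{h:A_h\cap X_1\ne\emptyset\}$. Here $Q_h\ge Q_i$ for all $h\in H$. If not, let $H=\{h:A_{h+1}\cap Y_1\ne\emptyset\}$. Here $Q_h>k\sigma/2$ for $h\in H$, so (3) gives $Q_i-Q_h\le V<mQ_h$.

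Either way, $H\subseteq\{a,\dots,b-1\}$, and $Q_h\ge Q_i/(2m)$ for $h\in H$. By Lemma 1(a), the Cauchy–Schwarz inequality and (3),
$$\frac{k}{4m}\sqrt{\frac{G}{2m}}\le\sum_{h\in H}\sqrt{P_hC_{h+1}}\le\sqrt{VU}\le mk\sigma\sqrt{\rho/2}.$$
That is,
$$G\le16m^5\rho\sigma^2.\tag{4}$$

If $\rho\le2\kappa$, then (4) gives $\tau^2\le32m^5\sigma^2$, contrary to the hypothesis. If $\rho>2\kappa$, take $\alpha\in X\cap A_a$. It is misplaced for $\kappa$, with $r_\alpha-\kappa>\rho/2$ and $V_\alpha>k\sigma$. Lemma 2 gives $k\rho\sigma^2/2\le G$. By (4) we get $k\le32m^5$, again contrary to the hypothesis. □

## An Algorithm For Separated Models

In this section the model is $(\delta,B)$-separated. Put $N=\lceil1/\delta\rceil$ and $L=\lceil\log_2N\rceil$. We sort $\mathcal A$ once by nondecreasing ratio, and every subset inherits this order.

**Definition 4.** A subset $Z$ of $K\subseteq\mathcal A$ is *$(M,k_0)$-close* in $K$ if $K$ can be split into a prefix $K^-$ and a suffix $K^+$ with the following property. Number the positions on each side $1,2,\dots$ outward from the split. For every $k>k_0$, the $k$th outermost element of $K^-\setminus Z$ and the $k$th outermost element of $K^+\cap Z$, when they exist, have position at most $M/k+B+1$.

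**Lemma 5.** *One can generate a list of at most $(|K|+1)^{2k_0+1}\,2^{O(\sqrt M+B)}$ sets that includes all $(M,k_0)$-close subsets of $K$, in polynomial time per entry.*

*Proof.* Choose the split, and choose up to $k_0$ outermost deviating elements on each side. This accounts for the first factor.

Let $g\ge0$ be the least integer with $4^g\ge M$, and consider one side. Choose freely among the first $2^g+B+1$ positions. This covers all remaining elements with $k\ge2^g$.

For $0\le u<g$, the remaining elements with $2^u\le k<2^{u+1}$ occupy at most $2^u$ of the $4^g/2^u$ positions following position $B+1$. The bound $\sum_{j\le t}\binom{x}{j}\le(3x/t)^t$ leaves at most $(3\cdot4^{g-u})^{2^u}$ possibilities for them. The binary logarithm of the product of these numbers is at most
$$\sum_{u<g}2^u\bigl(2+2(g-u)\bigr)=O(2^g)=O(\sqrt M+1).\qquad□$$

A *frame* consists of a number $\pi\in\{0\}\cup\{p_\alpha:\alpha\in\mathcal A\}$ and a division of the sorted list into three consecutive, possibly empty, parts $I^-,I,I^+$ with $|I|\le3N+B$. A frame defines the sets

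$$\begin{aligned}
K_{\rm large}&=\{\alpha\in\mathcal A:p_\alpha>\pi\},\\
K_t&=\{\alpha\in I:2^{-t}\pi<p_\alpha\le2^{1-t}\pi\}\qquad(1\le t\le L),\\
K_{\rm tiny}&=\{\alpha\in I:p_\alpha\le2^{-L}\pi\}.
\end{aligned}$$

**Lemma 6.** *For every $D>0$ and every stage $S$ of an optimal sequence, there is a frame with the following properties.*

1. *With at most two exceptions, $S$ contains all of $I^-\setminus K_{\rm large}$ and none of $I^+\setminus K_{\rm large}$.*
2. *$S\cap K_{\rm large}$ is $(2N,1)$-close in $K_{\rm large}$.*
3. *$S\cap K_{\rm tiny}$ is $(2N,0)$-close in $K_{\rm tiny}$.*
4. *$S\cap K_t$ is $(10N,0)$-close in $K_t$ for $t<44$, and $(20N/t^3,\,32t^{15})$-close for $t\ge44$.*

*Proof.* Let $\pi<\tau$ be the greatest probability of a small action, or $0$ if there is none. Then $K_{\rm large}$ is the set of large actions. Let $I^-$, $I$ and $I^+$ consist of the actions with ratio below, inside and above $[\theta/2,2\theta]$. Separation gives $|I|\le3N+B$.

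We use the following observation. If a set is split at a threshold, an element with margin $\mu\le1/2$ has its ratio within a factor $1+2\mu$ of the threshold. Its position is therefore at most $2\mu N+B$.

*Property 1.* An exception is small, and it is misplaced for $\theta$ with margin above $1/2$. By Lemma 3(c) it lies in $A_i$ or $A_{i+1}$. By Lemma 3(a) and (b), each of these contains at most one exception.

*Property 2.* Split at $\kappa$. Take the $k$ outermost misplaced elements on one side, and let $\mu$ be their least margin. The one executed farthest from the $i$th test has $V_\alpha\ge k\tau$. Lemma 2 gives $\mu\le1/k$, so the observation applies for $k\ge2$.

*Property 3.* Split at $\theta$. All margins in $I$ are at most $1/2$. Again take the $k$ outermost misplaced elements on one side, with least margin $\mu$. Their probabilities are below $\tau/N$. If $\mu>1/(2N)$, then by Lemma 3(c) they all lie in $A_i$ or all lie in $A_{i+1}$. Lemma 3(a) or (b) then gives $\mu\le1/k$. In either case the $k$th outermost position is at most $2N/k+B+1$.

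*Property 4.* Split $K_t$ so that $|K_t^-|=|S\cap K_t|$. Then $K_t^+\cap S$ and $K_t^-\setminus S$ have equally many elements. Let $X$ and $Y$ be their $k$ outermost elements. Let $\rho$ be the greatest ratio in $Y$, and $(1+\varepsilon)\rho$ the least ratio in $X$. Then $0\le\varepsilon\le3$, and both $k$th outermost positions are at most $\varepsilon N+B$.

Apply Lemma 4 with $\sigma=2^{-t}\pi<2^{-t}\tau$. Part (a) settles $t<44$. For $t\ge44$ we have $32t^{15}\le4^t$, so part (b) applies with $m=t^3$ whenever $k>32t^{15}$. □

---

**Algorithm 1** Optimal Sequence for a $(\delta,B)$-Separated Model

1. Set $\mathcal S=\{\emptyset,\mathcal A\}$.
2. For every frame, use Lemma 5 to generate lists for $K_{\rm large},K_1,\dots,K_L,K_{\rm tiny}$, with the parameters in Lemma 6.
3. For every frame, combine one entry from each list with each choice for the remaining actions that Property 1 allows. Add all resulting sets to $\mathcal S$.
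4. For all $S\subsetneq S'$ in $\mathcal S$, draw an arc from $S$ to $S'$ of length $\bigl(C(S'\setminus S)+D\bigr)\bigl(1-P(S)\bigr)$.
5. Find a shortest path from $\emptyset$ to $\mathcal A$, and return the successive set differences along it.

---

**Theorem 2.** *For every $(\delta,B)$-separated model and every test cost $D>0$, Algorithm 1 returns an optimal sequence using*
$$2^{O(\delta^{-1/2}+B\log(1/\delta))}\,n^{O(1)}$$
*arithmetic operations and comparisons. The hidden constants are absolute, and the family $\mathcal S$ does not depend on $D$.*

*Proof.* Every path from $\emptyset$ to $\mathcal A$ is a troubleshooting sequence whose ECR is the length of the path. By Lemma 6, every optimal sequence occurs as such a path. Steps 1–3 do not use $D$.

There are $n^{O(1)}$ frames and choices of exceptions. The list for $K_{\rm large}$ has at most $(n+1)^3\,2^{O(\sqrt N+B)}$ entries. Each of the sets $K_t$ and $K_{\rm tiny}$ has at most $3N+B$ elements. By Lemma 5, the logarithm of the product of their list lengths is
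$$O\Bigl(\sum_{t=1}^{L}\bigl(\sqrt{N/t^3}+B+t^{15}\log(N+B)\bigr)\Bigr)=O(\sqrt N+B\log N).$$
Here we used the convergence of $\sum t^{-3/2}$ and the estimate
$$L^{16}\log(N+B)\le L^{32}+\log^2(N+B)=O(\sqrt N+B).$$
Steps 4 and 5 take $|\mathcal S|^2n^{O(1)}$ operations. □

**Corollary 1.** *A $\delta$-separated model can be solved exactly in $2^{O(1/\sqrt\delta)}n^{O(1)}$ operations. This is polynomial whenever $\delta=\Omega(1/\log^2n)$.*

A little noise makes any model separated in the sense of Definition 2. This gives a bound in the style of smoothed analysis (Spielman and Teng, 2004).

**Corollary 2.** *Take any model and any $0<\eta\le1$. Multiply the action costs by independent factors, each uniform on $[1,1+\eta]$. With probability at least $1-1/n$, the resulting model is solved exactly in $2^{O(\sqrt{n/\eta})}$ operations, even if $D$ is chosen after the perturbation.*

*Proof.* Put $N=\lceil12n/\eta\rceil$ and $B=\lceil2\log_2n\rceil+1$. If the perturbed model is not $(1/N,B)$-separated, there are an action $\alpha$ and an integer $k\ge B$ such that $k$ other ratios lie in $[r_\alpha,(1+k/N)r_\alpha]$.

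Given $r_\alpha$, the other ratios fall in this interval independently, each with probability at most $2k/(N\eta)$. The failure probability is therefore at most
$$n\sum_{k\ge B}\binom nk\Bigl(\frac{2k}{N\eta}\Bigr)^k\le n\sum_{k\ge B}2^{-k}\le\frac1n.$$
Now apply Theorem 2, noting that $B\log N=O(\sqrt N)$. □

Separation can be checked in polynomial time, so the exceptional event can be detected.

## A Matching Lower Bound

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ (Impagliazzo et al., 2001). We encode such a formula with $n=O(m)$ actions whose ratios are separated by $\Omega(1/n^2)$. The use of a quadratic cost to detect a number partition goes back to Albers and Brucker (1993). The additional task here is to keep the ratios apart.

We begin with a number partition problem of a familiar kind (compare Jansen et al., 2016), and include the reduction for completeness.

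**Lemma 7.** *From a 3-SAT formula with $m$ clauses one can compute, in polynomial time, a list of $O(m)$ integers with sum zero. The list can be divided into groups of six, each with sum zero, if and only if the formula is satisfiable.*

*Proof.* Replace the occurrences of each variable by fresh variables joined in a cycle of implications (Tovey, 1984). The formula still has size $O(m)$, and each variable $x$ now has $d_x\le3$ occurrences.

We build a weighted multigraph. For each variable $x$, take vertices $x$ and $\bar x$, both of demand $d_x$, joined by an edge of weight $d_x$. For each clause $J$, take vertices $J$ and $J'$, of demands $3$ and $|J|-1$, joined by two edges of weight one. For each literal $y$ in $J$, add *occurrence edges* $Jy$ and $J'\bar y$ of weight one. All degrees are at most five, and the total demand equals the total weight.

We claim that the formula is satisfiable exactly when the edges can be directed so that the weight entering each vertex equals its demand. Given such directions, call a literal true if the edge $x\bar x$ enters it. All occurrence edges then leave the true literals and enter the false ones. A clause vertex $J$ with $t$ true literals needs $3-t$ of its two edges to $J'$, so $t\ge1$. Conversely, a satisfying assignment defines directions by these rules, and $J'$ receives $(|J|-t)+(t-1)=|J|-1$.

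Now use unit vectors $\mathbf e_f$ for the edges $f$, and two further unit vectors $\mathbf a$ and $\mathbf b$. An edge $f$ of weight $w$ contributes the vectors $\mathbf a+\mathbf e_f$ and $\mathbf a+\mathbf e_f+w\mathbf b$. A vertex $v$ contributes $5-\deg v$ copies of $\mathbf a$, together with the *anchor*
$$-5\mathbf a-\sum_{f\ni v}\mathbf e_f-\mathrm{demand}(v)\,\mathbf b.$$
These vectors sum to zero.

Six of them sum to zero exactly when they consist of one anchor, one vector for each edge at its vertex, and copies of $\mathbf a$, with the demand met. A division into such groups thus corresponds to directing each edge toward the vertex that receives its second vector.

Finally, read the coordinates as signed digits in base $100$. A sum of six vectors has coordinates of absolute value at most $30$, so it vanishes exactly when the corresponding integer does. □

**Theorem 3.** *Unless ETH fails, no algorithm finds an optimal sequence for all $\delta$-separated models in time $2^{o(1/\sqrt\delta)}$ times a polynomial in the input length. This holds even if all action costs lie within a factor $1.1$ of each other, and all repair probabilities do too.*

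*Proof.* Scale the numbers of Lemma 7 to rationals $z_1,\dots,z_q$ with $|z_j|\le1/10$. Let $n=2q$ and
$$v_j=3q+j+z_j,\qquad v_{q+j}=-(3q+j)\qquad(1\le j\le q).$$
These $n$ numbers sum to zero, differ pairwise by at least $4/5$, and have absolute value at most $5n/2$.

They can be divided into zero-sum groups of twelve exactly when the $z_j$ can be divided into zero-sum groups of six. In one direction, keep $v_j$ and $v_{q+j}$ together. In the other, seven terms of one sign outweigh five of the other, so a zero-sum group of twelve has exactly six positive terms. The sum of the six corresponding $z_j$ is an integer of absolute value at most $3/5$, and hence is zero.

Put $w_j=1+v_j/(80n)$ and $\lambda=1/(10n)$, and define a model by
$$p_j=\frac{w_j}{61n},\qquad c_j=w_j-\lambda,\qquad D=12\lambda.$$
We have $\sum_jw_j=n$ and $|w_j-1|\le1/32$. Since $n\ge12$, the costs and the probabilities are as close as claimed. If $w_j>w_k$, then $w_j-w_k\ge1/(100n)$, and
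$$\frac{r_j}{r_k}=\frac{1-\lambda/w_j}{1-\lambda/w_k}\ge1+\frac{\lambda(w_j-w_k)}{w_jw_k}\ge1+\frac1{1100n^2}.$$
So the model is $\delta$-separated with $1/\sqrt\delta=O(m)$.

For any sequence, let $n_h=|A_h|$ and $W_h=\sum_{j\in A_h}w_j$. Then
$$61n\cdot\mathrm{ECR}=\sum_h\bigl(W_h+\lambda(12-n_h)\bigr)\Bigl(60n+\sum_{b\ge h}W_b\Bigr)=\tfrac{121}{2}n^2+6n+\sum_hE_h,$$
where
$$E_h=\tfrac12(W_h-12)^2+\lambda(12-n_h)\sum_{b\ge h}W_b.$$

If $n_h=12$, then $E_h\ge0$, with equality exactly when the $v_j$ in $A_h$ sum to zero. If $d=|n_h-12|\ge1$, then $|W_h-12|\ge d-(12+d)/32\ge d/2$. In that case $E_h\ge d^2/8-d/10>0$.

The optimal value of $61n\cdot\mathrm{ECR}$ therefore equals $\frac{121}{2}n^2+6n$ if and only if the formula is satisfiable. An algorithm as in the statement would solve 3-SAT in time $2^{o(m)}$. □

*Remark.* The repair probabilities above sum to $1/61$. To make them sum to one, add an action with probability $60/61$ and cost $100n^2$, giving up only the factor $1.1$. If this action is not performed alone and last, its cost contributes at least $90n^2$ more to $61n\cdot\mathrm{ECR}$. All the other terms total at most $61n^2+72$ when the original actions form one compound action before it. It is therefore alone and last in every optimal sequence. The lower bound thus also holds for serial batch scheduling.

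## Conclusion And Further Research

We have measured how the difficulty of postponing the system test depends on the closeness of the initial efficiencies. For $\delta$-separated models the factor $2^{O(1/\sqrt\delta)}$ suffices, and under ETH its exponent has the best possible order. One family of candidate stages serves all test costs. After a random perturbation of any fixed relative size, every model can be solved in subexponential time with high probability.

The constants in our analysis are large, and we have not implemented the algorithm. Lemmas 2 and 3 have small constants and may be useful as pruning rules. It remains open whether the factor $\log(1/\delta)$ beside $B$ is needed, and whether the bound for perturbed models can be improved.
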